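\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{On the Depth-Independent $L$-Smoothness of Residual Networks\\ via One Composition Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning rate can be reused at greater depth more safely when the curvature of the loss does not grow with depth. \citet{wong2026} proved such a guarantee: for a residual network with $K$ blocks and branch multiplier $\beta/K$, the loss is Lipschitz and $L$-smooth in the maximum block norm, with constants independent of $K$. We give a short proof of both statements under the same assumptions. We regard the weights as part of the state and follow one number, the norm of the gradient plus the norm of the Hessian, from the output back to the input. By the chain rule, each block multiplies this number by at most $(1+\beta C/K)^2$, so the whole network multiplies it by at most $e^{2\beta C}$. The estimate is pointwise and holds in arbitrary norms. It therefore also covers bounded parameter domains, including those of MLP and attention blocks.
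\end{abstract}

\section{Introduction}

Tuning a deep model is much cheaper if the tuning can be done on a shallow one. \citet{wong2026}, following the study of width by \citet{xu2026}, relate this kind of transfer to the smoothness of the loss. Their main result is that inverse-depth scaling of the residual branches makes the Lipschitz and smoothness constants independent of depth. It applies to general branches and to general norms on the weights. In this paper we ask:
\begin{center}
\emph{Can depth-independent smoothness be proved as directly as the bound $(1+c/K)^K\le e^c$?}
\end{center}

The proof of \citet{wong2026} differentiates the output with respect to every layer and every pair of layers. It derives a second-order recursion with five cases, unrolls it into sums of Jacobian products, and estimates diagonal and off-diagonal pairs separately. Composition calculi \citep{roulet2020,large2024} avoid the pairs of layers, but they carry several constants through coupled recursions, with first-order bounds entering the second-order ones as source terms.

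Our proof follows the loss backward through the network. Although a residual block is nonlinear, composing a function with that block is a linear operation on the function, and this operation has norm $1+O(1/K)$ for a suitable measure of the first two derivatives. \textbf{Both theorems then follow from $K$ applications of one inequality, with no recursion to solve.} The ingredients are classical and are credited in Section~\ref{sec:related}. Our contribution is the resulting proof of these theorems.

The complete proof is in Appendix~\ref{app:proof} and uses only elementary differential calculus. Appendix~\ref{app:discussion} is not needed for it. There we show that the same argument gives the localized form of the theorems and, up to absolute factors, the explicit constants found in the original proof.

\section{Preliminaries}

\subsection{Settings, Notations and Assumptions}

Hidden states lie in a real normed space $H$, and the weights of one block lie in a real normed space $P$. Products of normed spaces carry the maximum norm. In particular, $W=(W_1,\dots,W_K)\in P^K$ has norm
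\[
\|W\|_{\mathrm{block}}=\max_k\|W_k\|_P .
\]
The blocks of a unit vector can be chosen independently, so the dual norm is $\|G\|_{\mathrm{block},*}=\sum_k\|G_k\|_{P^*}$. We write $\nabla g$ and $\nabla^2g$ for the first two Fr\'echet derivatives of a map $g$ and measure them in operator norm, that is, by their supremum over unit directions. The quantity we follow is
\[
N(g;z):=\|\nabla g(z)\|+\|\nabla^2g(z)\| .
\]

\begin{definition}[Residual Network]
Let $f_1,\dots,f_K:H\times P\to H$ be twice continuously differentiable, let $l:H\to\mathbb R$ be twice differentiable, and let $\alpha=\beta/K$ with $\beta>0$. For an input $x\in H$, put
\[
y_0=x,\qquad y_k=y_{k-1}+\alpha f_k(y_{k-1},W_k),\qquad \mathcal L(W)=l(y_K).
\]
\end{definition}

The assumptions are those of \citet{wong2026}, with the same numbering. All constants in them are positive and independent of $K$.

\begin{assumption}[Input]\label{as1}
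The input satisfies $\|x\|\le C_x$. Perturbation directions have block norm at most $1$.
\end{assumption}

\begin{assumption}[Branches]\label{as2}
For each $k$, and uniformly in the variable that is held fixed:
\begin{itemize}
\item[2.1] $f_k(y,w)$ is $L_f$-Lipschitz in $y$;
\item[2.2] $\partial_yf_k(y,w)$ is $M_f$-Lipschitz in $y$;
\item[2.3] $f_k(y,w)$ is $C_W$-Lipschitz in $w$;
\item[2.4] $\partial_yf_k(y,w)$ is $M_{Wf}$-Lipschitz in $w$;
\item[2.5] $\partial_wf_k(y,w)$ is $M_{WW}$-Lipschitz in $w$;
\item[2.6] $\|f_k(x,w)\|\le C_f$.
\end{itemize}
\end{assumption}

\begin{assumption}[Loss]\label{as3}
On all of $H$, $\|\nabla l\|\le L_J$ and $\|\nabla^2l\|\le M_J$.
\end{assumption}

Throughout, we abbreviate
\[
C:=L_f+C_W+M_f+2M_{Wf}+M_{WW},\qquad A:=L_J+M_J .
\]
The constants $C_x$ and $C_f$ are used only for the localization in Appendix~\ref{app:local}.

\subsection{Related Works}\label{sec:related}

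\paragraph{Smoothness in the Weights.}
Theorems~\ref{thm:lip} and~\ref{thm:smooth} are due to \citet{wong2026}. Earlier, \citet[Proposition~4]{marion2023} obtained a depth-independent Lipschitz bound for branches of the form $W_k\sigma(y)$. \citet{roulet2020} estimate the smoothness of a general chain of computations by a forward pass. \citet[Proposition~4]{large2024} propagate three sharpness constants through composition and concatenation rules, and obtain depth-independent bounds for blocks $\frac{K-1}{K}\mathrm{Id}+\frac1K\mathsf M$ with $\mathsf M$ of unit sensitivity.

The shortest route to Theorem~\ref{thm:smooth} that we can extract from these works is forward propagation. For $a_k=\|\nabla_Wy_k\|$ and $b_k=\|\nabla_W^2y_k\|$ it gives
\begin{align*}
a_k&\le(1+\alpha L_f)a_{k-1}+\alpha C_W,\\
b_k&\le(1+\alpha L_f)b_{k-1}+\alpha\bigl(M_fa_{k-1}^2+2M_{Wf}a_{k-1}+M_{WW}\bigr).
\end{align*}
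One solves the first recursion, inserts the result in the second, solves the second, and applies the chain rule again for the loss. Our proof replaces these four stages with one inequality that has no source term.

\paragraph{Composition with Near-Identity Maps.}
The closest precedent for our method is \citet[Theorem~2.1(i)]{feng2017}. They show that one SGD step of small size $\eta$ multiplies the $C^m(\mathbb R^d)$ norm of a test function by at most $1+O(\eta)$, and they iterate this bound. Their derivatives are taken in the initial point, using coordinate norms in a fixed dimension. In our setting the number of variables grows with $K$, so we need a form of the estimate that is free of dimension; Lemma~\ref{lem} is that form. \citet[Proposition~4.1]{celledoni2022} bound $C^m$ norms of long compositions of near-identity diffeomorphisms. \citet{hashimoto2023} write a network as a product of composition operators in order to prove generalization bounds. Finally, turning parameters into constant state variables is a standard device for differential equations \citep[Chapter~V]{hartman1964}.

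\section{Main Theorems}

\subsection{Depth-Independent Lipschitz Constant}

The first theorem limits the change in the loss when all blocks move at once.

\begin{theorem}[Lipschitz Continuity; \citealp{wong2026}]\label{thm:lip}
Let Assumptions~\ref{as1}--\ref{as3} hold and put $L_{\mathrm{Lip}}=Ae^{2\beta C}$. For every depth $K$ and all $W,W^1,W^2\in P^K$,
\begin{gather*}
\sup_{\|\Delta U\|_{\mathrm{block}}\le1}|\nabla\mathcal L(W)[\Delta U]|\le L_{\mathrm{Lip}},\\
|\mathcal L(W^1)-\mathcal L(W^2)|\le L_{\mathrm{Lip}}\|W^1-W^2\|_{\mathrm{block}} .
\end{gather*}
\end{theorem}

\subsection{Depth-Independent $L$-Smoothness}

The second theorem does the same for the gradient.

\begin{theorem}[$L$-Smoothness; \citealp{wong2026}]\label{thm:smooth}
Let Assumptions~\ref{as1}--\ref{as3} hold and put $L=Ae^{2\beta C}$. For every depth $K$ and all $W,W^1,W^2\in P^K$,
\begin{gather*}
\sup_{\|\Delta U\|_{\mathrm{block}},\,\|\Delta V\|_{\mathrm{block}}\le1}|\nabla^2\mathcal L(W)[\Delta U,\Delta V]|\le L,\\
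\|\nabla\mathcal L(W^1)-\nabla\mathcal L(W^2)\|_{\mathrm{block},*}\le L\|W^1-W^2\|_{\mathrm{block}} .
\end{gather*}
\end{theorem}

If $\beta=\Theta(1)$ varies with $K$, replace it in both constants by its supremum.

\paragraph{Relation to Learning Rates.}
By Theorem~\ref{thm:smooth}, a step of block norm $\eta$ departs from the linear prediction of the loss by at most $L\eta^2/2$, at every depth. This is the reason \citet{wong2026} give for leaving the learning rate unchanged as blocks are added.

\subsection{Proof Sketch}

\paragraph{(i) The weights join the state.}
Block $k$ becomes the map $\Phi_k(y,W)=(y+\alpha f_k(y,W_k),W)$. It is the identity plus a term of size $\alpha$, so $N(\Phi_k;\cdot)\le1+\alpha C$.

\paragraph{(ii) One block costs one factor.}
The chain rule gives $N(g\circ\Phi_k;z)\le(1+\alpha C)^2N(g;\Phi_k(z))$ for every scalar function $g$.

\paragraph{(iii) The factors multiply.}
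The loss starts with $N\le A$ and is composed with $K$ blocks. Hence $N(\mathcal L;W)\le A(1+\alpha C)^{2K}\le Ae^{2\beta C}$, which bounds the gradient and the Hessian together.

\section{Conclusion}

The depth-independent bounds of \citet{wong2026} follow from a single composition inequality. Once the weights are part of the state, the interactions between layers need no separate treatment, and the Lipschitz and smoothness theorems become one estimate. Like the original proof, ours is a worst-case argument. It gives no depth-independent bound for multipliers such as $K^{-1/2}$, and it does not show that the optimal learning rate is the same at all depths.

\appendix

\section{Proof of the Main Theorems}\label{app:proof}

\subsection{Lemma}

\begin{lemma}[Composition Inequality]\label{lem}
Let $\Phi:Z\to Z'$ and $g:Z'\to\mathbb R$ be twice differentiable, where $Z$ and $Z'$ are normed spaces. If $\lambda\ge1$ and $N(\Phi;z)\le\lambda$, then
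\[
N(g\circ\Phi;z)\le\lambda^2N(g;\Phi(z)).
\]
\end{lemma}

\begin{proof}
Evaluate derivatives of $\Phi$ at $z$ and derivatives of $g$ at $\Phi(z)$. The chain rule reads
\[
\nabla(g\circ\Phi)[u]=\nabla g\bigl[\nabla\Phi[u]\bigr],\qquad
\nabla^2(g\circ\Phi)[u,v]=\nabla g\bigl[\nabla^2\Phi[u,v]\bigr]+\nabla^2g\bigl[\nabla\Phi[u],\nabla\Phi[v]\bigr].
\]
Taking norms and adding,
\[
N(g\circ\Phi;z)\le\|\nabla g\|\,N(\Phi;z)+\|\nabla^2g\|\,\|\nabla\Phi\|^2\le\lambda^2\bigl(\|\nabla g\|+\|\nabla^2g\|\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of the Theorems}

\begin{proof}[Proof of Theorems~\ref{thm:lip} and~\ref{thm:smooth}]
The derivative of a Lipschitz map has norm at most its Lipschitz constant, and second derivatives are symmetric. Conditions 2.1--2.5 therefore give
\begin{equation}\label{eq:branch}
\begin{aligned}
\|\nabla f_k[(u,p)]\|&\le L_f\|u\|+C_W\|p\|,\\
\|\nabla^2f_k[(u,p),(v,q)]\|&\le M_f\|u\|\|v\|+M_{Wf}\bigl(\|u\|\|q\|+\|p\|\|v\|\bigr)+M_{WW}\|p\|\|q\|.
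\end{aligned}
\end{equation}
On $Z=H\times P^K$, with the maximum norm, define
\[
\Phi_k(y,W)=(y,W)+\alpha\bigl(f_k(y,W_k),0\bigr).
\]
The identity map has $N\le1$, and each component of a unit vector of $Z$ has norm at most $1$. So the triangle inequality and \eqref{eq:branch} give $N(\Phi_k;\cdot)\le1+\alpha C$.

Put $g_K(y,W)=l(y)$ and $g_{k-1}=g_k\circ\Phi_k$ for $k=K,\dots,1$. Since $\Phi_k(y_{k-1},W)=(y_k,W)$, we have $\mathcal L=g_0(x,\cdot)$. Restricting to directions $(0,\Delta U)$ and applying Lemma~\ref{lem} $K$ times,
\begin{equation}\label{eq:main}
N(\mathcal L;W)\le N\bigl(g_0;(x,W)\bigr)\le(1+\alpha C)^{2K}N\bigl(g_K;(y_K,W)\bigr)\le e^{2\beta C}A .
\end{equation}
This proves the first inequality of each theorem. The second follows from the mean value theorem on the segment from $W^2$ to $W^1$, applied to the real functions $\mathcal L$ and $\nabla\mathcal L(\cdot)[\Delta U]$ with $\|\Delta U\|_{\mathrm{block}}\le1$.
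\end{proof}

\section{Discussion}\label{app:discussion}

\subsection{Bounded Domains, MLP Blocks and Attention Blocks}\label{app:local}

For practical branches, Assumption~\ref{as2} holds only on bounded sets. The proof above already covers this case.

\begin{remark}[Localization]\label{rem:loc}
At a given $W$, the proof of \eqref{eq:main} uses only the bounds $N(f_k;(y_{k-1},W_k))\le C$ and $N(l;y_K)\le A$. Both theorems therefore hold on every convex set of parameter tuples for which these bounds hold.

This includes the setting of \citet[Appendix~B.1]{wong2026}. There the weights lie in a convex set $\Omega\subset P$ with nonempty interior, and conditions 2.3--2.5 are required only for $\|y\|\le C_y:=e^{\beta L_f}(2C_x+C_f/L_f)$. By 2.1 and 2.6, each block multiplies $\|y_k-x\|+C_f/L_f$ by at most $1+\alpha L_f$. Hence
\[
\|y_k\|\le C_x+(e^{\beta L_f}-1)C_f/L_f<C_y .
\]
The bounds \eqref{eq:branch} hold for $\|y\|<C_y$ and $w$ in the interior of $\Omega$, and by continuity for all $w\in\Omega$. So the theorems hold on $\Omega^K$.
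\end{remark}

At fixed width, compactness supplies the required bounds. \citet[Appendix~B.2]{wong2026} use this observation for attention.

\begin{corollary}[Branches of Linear Growth]\label{cor}
Let $H$ and $P$ be finite-dimensional, let $\Omega\subset P$ be compact and convex, let $l$ be $C^2$, and let $\|x\|\le C_x$. Suppose the $f_k$ come from a fixed finite family of $C^2$ maps, each satisfying $\|f(y,w)\|\le c(1+\|y\|)$ for $y\in H$ and $w\in\Omega$. Then the conclusions of Theorems~\ref{thm:lip} and~\ref{thm:smooth} hold on $\Omega^K$, with constants independent of $K$.
\end{corollary}

\begin{proof}
Each block multiplies $1+\|y_k\|$ by at most $1+\alpha c$. All states therefore lie in the closed ball $B$ of radius $e^{\beta c}(1+C_x)$. By continuity, $N(f;\cdot)$ is bounded on $B\times\Omega$ for each $f$ in the family, and $N(l;\cdot)$ is bounded on $B$. Apply Remark~\ref{rem:loc} with these bounds as $C$ and $A$.
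\end{proof}

An MLP branch with a fixed number of layers, whose activation is $C^2$ with bounded first derivative, is a composition of $C^2$ maps of linear growth. An attention branch $\operatorname{softmax}(\tau XW_QW_{\mathrm{key}}^\top X^\top)XW_VW_O$ with fixed scale $\tau$ is smooth, and it grows at most linearly in $X$ because the softmax entries lie in $[0,1]$. Corollary~\ref{cor} applies to both, for any choice of norms.

\subsection{Size of the Constants}

The theorems of \citet{wong2026} assert only that depth-independent constants exist. With $E=e^{\beta L_f}$ and $s=\beta C_W$, their proof yields the values
\[
L_{\mathrm{Lip}}^{\circ}=L_JsE,\qquad
L^{\circ}=M_Js^2E^2+\beta L_JE\bigl(2M_fs^2E^2+M_{Wf}sE+M_{WW}\bigr).
\]
Here only $L_f$ appears in the exponent, whereas \eqref{eq:main} has all five branch constants there. Rescaling the norm in our proof removes this difference.

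\begin{proposition}[Rescaled Constants]
Let $Q=M_fs^2E+2M_{Wf}s+M_{WW}$. Theorems~\ref{thm:lip} and~\ref{thm:smooth} also hold with
\[
L_{\mathrm{Lip}}=e^4L_JsE=e^4L_{\mathrm{Lip}}^{\circ},\qquad
L=e^4\bigl(M_Js^2E^2+\beta L_JEQ\bigr)\le2e^4L^{\circ}.
\]
\end{proposition}

\begin{proof}
Let $\mu=1+\alpha L_f$, so that $1\le\mu^k\le E$ for $0\le k\le K$. Fix $0<\rho\le C_W/Q$. Let $Z_k$ be $Z$ with the norm whose unit ball is
\[
\bigl\{(y,W):\ \|y\|\le\rho s\mu^k,\ \|W\|_{\mathrm{block}}\le\rho\bigr\}.
\]
For $\Phi_k:Z_{k-1}\to Z_k$, the bounds \eqref{eq:branch} give
\begin{align*}
\|\nabla\Phi_k\|&\le\max\Bigl\{1,\frac{\rho s\mu^k+\alpha C_W\rho}{\rho s\mu^k}\Bigr\}\le1+\frac1K,\\
\|\nabla^2\Phi_k\|&\le\frac{\alpha\rho^2\bigl(M_fs^2\mu^{2k-2}+2M_{Wf}s\mu^{k-1}+M_{WW}\bigr)}{\rho s\mu^k}\le\frac{\alpha\rho Q}{s}\le\frac1K .
\end{align*}
On $Z_K$ we have $N(g_K;\cdot)\le\rho L_JsE+\rho^2M_Js^2E^2$. Apply Lemma~\ref{lem} $K$ times with $\lambda=1+2/K$ and restrict to directions $(0,\rho\Delta U)$. In the block norm, this gives
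\[
\rho\|\nabla\mathcal L(W)\|+\rho^2\|\nabla^2\mathcal L(W)\|\le e^4\bigl(\rho L_JsE+\rho^2M_Js^2E^2\bigr).
\]
Dividing by $\rho$ and letting $\rho\to0$ gives the gradient bound. Dividing by $\rho^2$ and taking $\rho=C_W/Q$, so that $s/\rho=\beta Q$, gives the Hessian bound. The two-point inequalities follow as before.
\end{proof}

\end{document}
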